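# A Short Proof of the Guarantees for Real-Time Selection Under General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Online sample selection often has to limit both the cost of the selected samples and their mutual similarity. Huo, Lu, Ren and Zou proposed the II-COS procedure for this task and bounded its violation of both constraints. We give a short proof of these bounds from Bernstein's inequality for a single sum, without quoting any uniform convergence theorem. The estimated class proportion cancels, and the interactive bound follows from two linear inequalities and one division. The resulting interactive bound is slightly sharper than the original. We also make precise the original hypotheses on the density, the kernel and the stopping time. Two examples show that the conditions on the kernel and the stopping time cannot be dropped.

## 1 Introduction

In online sample selection, individuals arrive one at a time and must be accepted or rejected without their responses being seen. The II-COS procedure of Huo et al. [8] estimates, from $n$ calibration samples, the probability that each arrival is of no interest. It accepts the arrival if the estimated average cost stays at most $\alpha$ and the estimated average similarity stays at most $K$.

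The main result of [8], Theorems 3.3 and 3.4 there, bounds the true cost $C_1$ and the true similarity $C_2$:

$$
C_1(\boldsymbol\delta^t)\le\alpha+\Delta_n,\qquad \Delta_n=Dn^{-\beta/(2\beta+1)}\sqrt{\log n},\tag{1}
$$

$$
C_2(\boldsymbol\delta^t)\le K+\frac{(K+c_g)\Delta_n}{\frac12-\frac{m\alpha'}{m-1}-\Delta_n}\qquad\text{for a given }t\ge T_m.\tag{2}
$$

Here $\beta$ is a smoothness index, $c_g$ bounds the similarity, $\alpha'$ bounds the estimated false selection proportion, and $T_m$ is the time of the $m$th selection. The denominator in (2) is understood to be positive.

**Goal and Motivation.** The original proof imports a uniform convergence theorem for kernel density estimators. It then uses three further lemmas, on the class proportion, the local false discovery rate (lFDR) and the estimated number of correct pairs. Two perturbation estimates and a five-step comparison of ratios finish the argument. We aim to shorten this route while also proving the part that was imported.

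**A motivating example: counting good pairs.** Suppose that at most a fraction $\alpha'$ of the selected candidates are unqualified. A random selected pair then contains an unqualified member with probability at most $2\alpha'$. This union bound accounts for the denominator in (2), and shows that the factor $m/(m-1)$ is unnecessary.

### 1.1 Our Contributions

- One lemma, proved in full, replaces Lemmas E.1–E.3 of [8]. The estimated lFDR is a ratio of two averages over the same $n$ observations, so neither the class proportion nor the random size of the null sample needs analysis.
- The union bound above, applied directly to the true probabilities, replaces Lemma E.4 and the comparison of ratios. It removes $m/(m-1)$ from (2) and reduces $K+c_g$ to $c_g$.
- We account for the dependence between the number of selected pairs and the calibration error, which step (ii) of equation (11) in [8] passes over.

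We retain the outer plan of [8], which is to estimate the lFDR uniformly and then transfer the constraints. The transfer for the individual constraint is essentially theirs.

### 1.2 Related Works

**Predictive Inference and Online Multiple Testing.** The lFDR is due to Efron et al. [2], and online false discovery control began with Foster and Stine [4]. II-COS extends the sequential rule of Gang et al. [5], who already write the false discovery constraint with its denominator cleared. Wu et al. [16] study diverse offline selection through the lFDR. Nair et al. [13] and Gui et al. [6] diversify the conformal selections of Jin and Candès [10], and Lu et al. [11] treat online selection with feedback. These works analyze other procedures. We know of no proof of (1)–(2) besides the original.

**Kernel Estimation.** Uniform rates are given by Silverman [14], Einmahl and Mason [3] and Jiang [9]. We use none of these results, but the devices in our lemma are classical. Bernstein's inequality on a grid, with a dominating kernel between grid points, is a standard method; see Hansen [7]. The use of bounded variation goes back to Nadaraya [12].

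## 2 Individual and Interactive Constrained Online Selection

### 2.1 Problem Formulation

The calibration pairs $(\tilde X_j,\tilde Y_j)_{j\le n}$, with $n\ge2$, and the stream $(X_i,Y_i)_{i\ge1}$ are i.i.d. For a target region $\mathcal A$, put $\theta_i=\mathbb I\{Y_i\in\mathcal A\}$, and define $\tilde\theta_j$ likewise. Let $\mathcal F$ be generated by the calibration data and all stream covariates.

Stream responses are never observed, so the decisions $\delta_i\in\{0,1\}$ and the stopping time $T$ are $\mathcal F$-measurable. Write

$$
J=\{i\le T:\delta_i=1\},\qquad R=|J|,\qquad N=\binom R2 .
$$

We allow $T=\infty$ provided $R<\infty$. Sums over $i$, and over $i<j$, run through $J$. Given costs $G_0,G_1$ and similarities $g_{ij}=g(X_i,X_j)$, define

$$
C_1(\boldsymbol\delta^T)=\mathbb E\left[\frac{\sum_i\{(1-\theta_i)G_0(X_i)+\theta_iG_1(X_i)\}}{R\vee1}\right],
\qquad
C_2(\boldsymbol\delta^T)=\frac{\mathbb E[\mathrm{PC}]}{\mathbb E[\mathrm{PS}]},
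$$

where $\mathrm{PC}=\sum_{i<j}g_{ij}\theta_i\theta_j$ and $\mathrm{PS}=\sum_{i<j}\theta_i\theta_j$. The target levels are $\alpha,K\ge0$.

### 2.2 Oracle Quantities

As in [8], the predictor $\widehat\mu$ is fixed and one-to-one. The score $W=\widehat\mu(X)$ has density $f_0$ given $\theta=0$ and $f_1$ given $\theta=1$. With $\pi=\Pr(\theta=1)$, set

$$
u=(1-\pi)f_0,\qquad f=u+\pi f_1,\qquad L=u/f,\qquad L_i=L(W_i).
$$

Given $\mathcal F$, the $\theta_i$ are independent Bernoulli variables with means $p_i=1-L_i$.

### 2.3 Data-driven II-COS Procedure

Let $\widehat\pi$ be the calibration frequency of $\tilde\theta_j=1$. Let $\widehat f_0$ and $\widehat f$ be the kernel estimators from the null and the full calibration samples, with kernel $k$ and bandwidths $h_0$ and $h$. The number of null samples cancels in $\widehat u:=(1-\widehat\pi)\widehat f_0$, which leaves

$$
\widehat u(w)=\frac1{nh_0}\sum_{j=1}^n(1-\tilde\theta_j)\,k\Big(\frac{w-\tilde W_j}{h_0}\Big),
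\qquad
\widehat f(w)=\frac1{nh}\sum_{j=1}^n k\Big(\frac{w-\tilde W_j}{h}\Big).\tag{3}
$$

Put $\widehat L=(\widehat u/\widehat f)\wedge1$, with value $0$ where $\widehat f=0$. Write $\widehat L_i=\widehat L(W_i)$ and $q_i=1-\widehat L_i$.

With denominators cleared, II-COS accepts an arrival exactly when the enlarged selection satisfies

$$
\sum_i\{\widehat L_iG_0(X_i)+q_iG_1(X_i)-\alpha\}\le0,
\qquad
\sum_{i<j}(g_{ij}-K)q_iq_j\le0.\tag{4}
$$

Hence (4) holds at all times. The two theorems below use no other property of the rule.

## 3 Statistical Performance Guarantees

**Assumption 3.1 (Density functions and kernel).**

1. The densities $f_0,f_1$ vanish outside an interval $I$, possibly $\mathbb R$. On $I$ they are bounded by $M$ and are $\beta$-Hölder with constant $c_\beta$, where $0<\beta\le1$. Selected scores lie in $S=\{w\in I:f(w)\ge\ell\}$ for some $\ell>0$.
2. The kernel is symmetric, integrates to one, decays exponentially and has bounded variation.
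3. Both bandwidths are deterministic and lie between fixed positive multiples of $n^{-1/(2\beta+1)}$. If $I\ne\mathbb R$, then $k\ge0$ and $h_0=h$.

**Assumption 3.2 (Weight functions).** We have $0\le G_0,G_1\le c_G$ and $0\le g\le c_g$.

Assumption 3.1 differs from the wording of [8] in two ways.

First, the density conditions printed there are the case $I=S=\mathbb R$, which no probability density satisfies. Our formulation contains that case. It also covers densities bounded below on a compact support, and densities on $\mathbb R$ when selection is confined to $S$.

Second, bounded variation is not listed in [8]. It does hold for the kernels in the results [9, 14] on which that proof relies. Example 4.1 shows that a bounded, symmetric, exponentially decaying kernel is not enough for a bound uniform in $t$. Remark A.2 covers such kernels at the price of a $\log t$ term.

For $\Lambda\ge1$, define

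$$
\Delta_n(\Lambda)=Dn^{-\beta/(2\beta+1)}\sqrt{\log(n\Lambda)},\qquad \Delta_n=\Delta_n(1).
$$

The constant $D$ depends only on $M,\ell,c_\beta,\beta,c_G$, the kernel and the bandwidth constants.

**Theorem 3.3 (Bound for individual constraint).** *Under Assumptions 3.1 and 3.2, every stopping time $T$ satisfies $C_1(\boldsymbol\delta^T)\le\alpha+\Delta_n$.*

This contains (1). For the interactive constraint, put

$$
B(\Delta)=K+\frac{c_g\Delta}{\frac12-\alpha'-\Delta}
$$

when the denominator is positive, and $B(\Delta)=\infty$ otherwise.

**Theorem 3.4 (Bound for interactive constraint).** *Let Assumptions 3.1 and 3.2 hold, and suppose that $\sum_i\widehat L_i\le\alpha'R$ at the times considered.*

*(a) If $0<\mathbb E[N^2]<\infty$ and $\Lambda=\mathbb E[N^2]/(\mathbb EN)^2$, then $C_2(\boldsymbol\delta^T)\le B(\Delta_n(\Lambda))$.*

*(b) With probability at least $1-1/n$ over the calibration data, simultaneously for all times with $R\ge2$,*

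$$
\frac{\mathbb E[\mathrm{PC}\mid\mathcal F]}{\mathbb E[\mathrm{PS}\mid\mathcal F]}\le B(\Delta_n).
$$

Since $T_m$ is random, the condition $t\ge T_m$ in (2) has several readings. Part (b) gives the pathwise one. The next corollary gives the literal one, and also treats the stopping rule used in the experiments of [8].

**Corollary 3.5.** *Apply II-COS under the conditions of Theorem 3.4, and let $m\ge2$.*

*(a) If $t$ is deterministic and $t\ge T_m$ almost surely, then $C_2(\boldsymbol\delta^t)\le B(\Delta_n)$. In particular, (2) holds.*

*(b) If $p=\Pr(T_m<\infty)>0$, then $C_2(\boldsymbol\delta^{T_m})\le B(\Delta_n(1/p))$.*

*(c) If $R\le n^\kappa$ and $\Pr(R\ge2)\ge n^{-\kappa}$, then $C_2(\boldsymbol\delta^T)\le B(\sqrt{1+3\kappa}\,\Delta_n)$.*

*Consequently, if $\alpha'<1/2$, $\kappa$ is fixed and $p$ is bounded away from zero, then $\limsup_n C_1\le\alpha$ and $\limsup_n C_2\le K$ in each case.*

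## 4 Examples and Evaluation of the Hypotheses

The proofs do not use this section. In both examples, $X=W$ is uniform on $I=S=[0,1]$ and $h_0=h<1/4$.

**Example 4.1 (The kernel needs some regularity).** Let $F\subset[-1,1]$ be a symmetric fat Cantor set of measure one. Thus $F$ is compact and nowhere dense, and its nonempty relatively open subsets have positive measure. Take $k=\mathbb I_F$, $L\equiv1/2$, $G_0=2$, $G_1=1$, $\alpha=5/4$ and $g\equiv K=1$.

Steinhaus's theorem [15] says that the difference set of two sets of positive measure contains an interval. So for each nonempty relatively open $P\subset F$, the set $\{x:P\subset F+x\}$ is null. Using a countable base, we see that $F\cap(F+x)$ is nowhere dense in $F$ for almost every $x$. Almost surely, then, each $\tilde W_j+hF$ has a subset of positive measure that meets none of the other $n-1$ translates.

With probability tending to one, some $j$ has $\tilde\theta_j=1$ and $\tilde W_j\in(h,1-h)$. On the corresponding subset $\widehat u=0<\widehat f$, so a selection is eventually made. Therefore

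$$
\lim_{n\to\infty}\lim_{t\to\infty}C_1(\boldsymbol\delta^t)=3/2>\alpha.
$$

**Example 4.2 (The factor $\Lambda$ cannot be dropped).** Take the box kernel on $[-1,1]$, and a Lipschitz $L$ equal to $0$ on $[0,1/2]$ and to $1/2$ on $[3/4,1]$. Choose four cells: three disjoint intervals in $[0,1/4]$, and $[3/4,1]$. Let $\alpha=1$ and $G_0=3$. Let $G_1$ be $1$ on the cells and $2$ elsewhere. Only points in the cells with $\widehat L=0$ can be selected, so every $\alpha'>0$ is admissible.

Let $g$ be $2$ on pairs in the same cell and $1$ otherwise, and let $K=5/4$. In terms of the cell counts $r_1,\dots,r_4$, the second inequality in (4) reads

$$
\sum_{s=1}^4(r_s-R/4)^2\le3R/4.\tag{5}
$$

Adding a point to a least occupied cell preserves (5). Since $\widehat L=0$ on the first three cells, $T_3<\infty$ almost surely. With positive probability the calibration set has no nulls, and then $\widehat L\equiv0$ and selection continues forever. Thus $\mathbb E[R^2]\to\infty$ for $T=t\vee T_3$ as $t\to\infty$.

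The true weights $p_i$ on the four cells are $1,1,1,1/2$. By (5),

$$
\mathbb E[\mathrm{PS}\mid\mathcal F]=\tfrac{49}{128}R^2+O(R^{3/2}),\qquad
\mathbb E[\mathrm{PC}\mid\mathcal F]=\tfrac{62}{128}R^2+O(R^{3/2}).
$$

As $\mathbb E[R^{3/2}]\le(\mathbb E[R^2])^{3/4}$, we get $C_2(\boldsymbol\delta^{t\vee T_3})\to62/49>K$ for every large $n$. So no vanishing bound holds uniformly over all stopping times $T\ge T_m$. Corollary 3.5 of [8] is stated for such times, although its proof treats $T=T_m$.

## 5 Concluding Remarks

The sequential nature of II-COS enters the two theorems only through (4). They therefore also hold for batch rules, and for rules that decline some admissible arrivals.

**Limitations.** As in [8], the score must carry all the information in $X$ about $\theta$, and the interactive bound is informative only when $\alpha'<1/2$. We do not treat the extension to time-varying proportions in Appendix C of [8].

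## A Proofs

### A.1 Auxiliary Lemma

We use Bernstein's inequality [1, Chapter 2]. If $\xi_1,\dots,\xi_n$ are i.i.d. with $|\xi_j|\le U$ and $\mathbb E\xi_j^2\le\sigma^2$, then for $y>0$,

$$
\Pr\Big(\Big|\sum_{j=1}^n(\xi_j-\mathbb E\xi_j)\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2n\sigma^2+4Uy/3}\Big).
$$

Below, $c$ and $C$ denote positive constants that depend only on the quantities in Assumption 3.1.

**Lemma A.1.** *Under Assumption 3.1 there are constants $\rho_0,C_0>0$ with the following property. Suppose $\Lambda\ge1$ and $\rho:=n^{-\beta/(2\beta+1)}\sqrt{\log(n\Lambda)}\le\rho_0$. Then there is a calibration event $\mathcal E$, with $\Pr(\mathcal E^c)\le1/(n\Lambda)$, on which*

$$
\sup_{w\in S}|\widehat L(w)-L(w)|\le\varepsilon:=C_0\rho\le1 .
$$

*Proof.* Taking $\rho_0$ small forces $n$ to be large. To treat both averages in (3) at once, let $(\varphi,Z_j,b)$ be either $(u,1-\tilde\theta_j,h_0)$ or $(f,1,h)$, and set

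$$
H_\psi(w)=\frac1{nb}\sum_{j=1}^nZ_j\,\psi\Big(\frac{w-\tilde W_j}b\Big),\qquad\text{so that }\widehat\varphi=H_k .
$$

Let $v(x)$ be the variation of $k$ on $(-\infty,x]$, and let $V=v(\infty)$. Put $\tau=1/(nb)$ and $\omega(x)=v(x+\tau)-v(x-\tau)$. Then $0\le\omega\le V$ and $\int\omega=2V\tau\le C\rho$. Also $|k(x')-k(x)|\le\omega(x)$ whenever $|x'-x|\le\tau$.

*Concentration on a grid.* Let $\mathcal Z$ be a maximal $1/n$-separated subset of $S$. Since $|I|\ge1/M$ and $n$ is large, each $z\in\mathcal Z$ is an endpoint of an interval in $I$ of length $1/(2n)$ on which $f\ge\ell/2$. These intervals do not overlap, so $|\mathcal Z|\le4n/\ell$.

For $\psi\in\{k,\omega\}$, the variables $Z_j\psi((z-\tilde W_j)/b)$ are bounded by $C$ and have second moment at most $Mb\int\psi^2\le Cb$. Since $nb\rho^2\ge c\log(n\Lambda)$, Bernstein's inequality gives

$$
\Pr\big(|H_\psi(z)-\mathbb EH_\psi(z)|>\lambda\rho\big)\le2(n\Lambda)^{-c\lambda^2}\qquad\text{whenever }0<\lambda\rho\le1 .
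$$

Let $\mathcal E$ be the event that none of these deviations occurs, over the at most $16n/\ell$ choices of $(z,\varphi,\psi)$. Choose the constant $\lambda$ large, and then $\rho_0\le1/\lambda$. A union bound gives $\Pr(\mathcal E^c)\le1/(n\Lambda)$.

*Passage to all of $S$.* Work on $\mathcal E$. Given $w\in S$, choose $z\in\mathcal Z$ with $|w-z|\le1/n$, and put $a=b^{-1}\int_Ik((z-y)/b)\,dy$. If $I=\mathbb R$, then $a=1$. Otherwise $b=h$ and $a\ge\int_0^{1/(2Mh)}k\ge1/4$. In either case $a$ is the same for both choices of $\varphi$. Now

$$
\begin{aligned}
|H_k(w)-H_k(z)|&\le H_\omega(z)\le M\textstyle\int\omega+\lambda\rho,\\
|H_k(z)-\mathbb EH_k(z)|&\le\lambda\rho,\\
|\mathbb EH_k(z)-a\varphi(w)|&\le c_\beta\textstyle\int|k(x)|\,(b|x|+1/n)^\beta\,dx .
\end{aligned}
$$

Each right side is at most $C\rho$, so $|\widehat\varphi(w)-a\varphi(w)|\le C\rho$ for both $\varphi$. For small $\rho_0$ this gives $\widehat f(w)\ge\ell/8$. Since $u=Lf$, it also gives $|\widehat u(w)-L(w)\widehat f(w)|\le C\rho$. Divide by $\widehat f(w)$, and note that truncation at $1$ cannot increase the error. Finally, decrease $\rho_0$ so that $C_0\rho_0\le1$. $\square$

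Since $n^{-1/2}\le C\rho$, we can now fix $D$ so that

$$
D\rho_0\ge1\vee c_G\qquad\text{and}\qquad D\rho\ge(1\vee c_G)(2\varepsilon+n^{-1/2}).
$$

If $\rho>\rho_0$, then $\Delta_n(\Lambda)=D\rho\ge1\vee c_G$ and both theorems are trivial. We may therefore assume that Lemma A.1 applies.

### A.2 Proof of Theorem 3.3

Take $\Lambda=1$ and condition on $\mathcal F$. On $\mathcal E$, replacing $\widehat L_i$ by $L_i$ changes each cost in (4) by at most $c_G\varepsilon$. The conditional mean of the average cost is then at most $\alpha+c_G\varepsilon$. On $\mathcal E^c$ it is at most $c_G$. Hence

$$
C_1(\boldsymbol\delta^T)\le\alpha+c_G(\varepsilon+1/n)\le\alpha+\Delta_n.\qquad\square
$$

### A.3 Proof of Theorem 3.4

Since $\mathrm{PC}\le c_g\mathrm{PS}$, we may assume $K\le c_g$, so that $|g_{ij}-K|\le c_g$. On $\mathcal E$ we have $|p_ip_j-q_iq_j|\le2\varepsilon+\varepsilon^2\le3\varepsilon$. Thus (4) gives

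$$
\mathbb E[\mathrm{PC}-K\,\mathrm{PS}\mid\mathcal F]=\sum_{i<j}(g_{ij}-K)p_ip_j\le3c_g\varepsilon N.\tag{6}
$$

On $\mathcal E$ we also have $\sum_iL_i\le(\alpha'+\varepsilon)R$. The union bound $p_ip_j\ge1-L_i-L_j$ then gives

$$
\mathbb E[\mathrm{PS}\mid\mathcal F]\ge N-(R-1)\sum_iL_i\ge(1-2\alpha'-2\varepsilon)N.\tag{7}
$$

Taking $\Lambda=1$ and dividing (6) by (7) proves (b).

For (a), take $\Lambda=\mathbb E[N^2]/(\mathbb EN)^2$ and write $\Delta=\Delta_n(\Lambda)$. On $\mathcal E^c$, the left side of (6) is at most $c_gN$ and the left side of (7) is nonnegative. By Cauchy–Schwarz,

$$
\mathbb E[N\mathbb I_{\mathcal E^c}]\le\sqrt{\mathbb E[N^2]/(n\Lambda)}=n^{-1/2}\,\mathbb EN .
$$

Taking expectations, and using $3\varepsilon+n^{-1/2}\le2\Delta$, we obtain

$$
\mathbb E[\mathrm{PC}]-K\,\mathbb E[\mathrm{PS}]\le2c_g\Delta\,\mathbb EN,
\qquad
\mathbb E[\mathrm{PS}]\ge(1-2\alpha'-2\Delta)\,\mathbb EN .
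$$

Division proves (a). $\square$

### A.4 Proof of Corollary 3.5

It suffices to bound $\Lambda$.

(a) Condition on the calibration data. If an arrival had estimated cost above $\alpha$ with positive probability, then with positive probability all of the first $t$ arrivals would, and none would be selected. So every term of the first sum in (4) is almost surely nonpositive, and $X_1$ is selected.

Suppose next that $(g_{12}-K)q_1q_2>0$ with positive probability. By conditional independence given $X_1$, with positive probability $(g_{1j}-K)q_1q_j>0$ for all $2\le j\le t$. Only $X_1$ would then be selected, contradicting $t\ge T_m$. So every term of the second sum is almost surely nonpositive too. All arrivals are therefore selected, $N=\binom t2$, and $\Lambda=1$.

(b) and (c) Use $\Lambda\le\|N\|_\infty/\mathbb EN$. In (b), $N\le\binom m2$ and $\mathbb EN\ge p\binom m2$, so $\Lambda\le1/p$. In (c), $N\le n^{2\kappa}$ and $\mathbb EN\ge n^{-\kappa}$, so $\Lambda\le n^{3\kappa}$. $\square$

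**Remark A.2 (Kernels without bounded variation).** Suppose that bounded variation is weakened to boundedness and measurability, and that $T\le t$ for a deterministic $t$. In Lemma A.1, condition on the stream and take $\mathcal Z=\{W_1,\dots,W_t\}\cap S$ and $z=w$. The function $\omega$ is no longer needed, and the union bound has at most $2t$ terms. The resulting event is $\mathcal F$-measurable and controls the error at every selected score, which is all that Sections A.2 and A.3 use. Theorems 3.3 and 3.4(a) therefore hold for such kernels, with $\log t$ added to the logarithm in $\Delta_n(\Lambda)$.
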